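\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Shallow neural network approximation via arithmetic progressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that shallow networks of width $P$, with Beknazaryan's piecewise polynomial activation function and with weights bounded by a power of $P$, approximate $C^\beta$-smooth functions on $[0,1]^d$ with uniform error $O\big((P\log P/(\log\log P)^2)^{-\beta/d}\big)$. This improves the known rate $P^{-\beta/d}$ and is best possible up to the iterated logarithms. The proof rests on a sharp bound for the number of arithmetic progressions needed to represent an integer vector. As a consequence, least squares over these networks attains the minimax regression rate up to a power of $\log\log n$, for all $\beta$ and $d$.
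\vskip.2cm
\noindent{\bf Keywords}: shallow networks, approximation rates, arithmetic progressions, metric entropy, least squares
\end{abstract}

\section{Introduction}
A family of functions with $P$ parameters is usually expected to approximate $d$-variate $C^\beta$-smooth functions at the rate $P^{-\beta/d}$. This rate cannot be improved if the parameters depend continuously on the target \cite{DHM}. However, a parameter of polynomial size and precision holds about $\log P$ bits, so entropy considerations only rule out rates faster than $(P\log P)^{-\beta/d}$. Deep networks can decode those bits in their later layers and thus gain the logarithmic factor, see \cite{LSYZ}, \cite{N} and \cite{SYZ}. A shallow network has no layer in which to do the decoding.

For shallow networks the rate $P^{-\beta/d}$ is obtained, for different activation functions and norms, in \cite{FW}, \cite{MSX}, \cite{Mh}, \cite{Pet} and \cite{YZ}. Lower bounds of order $(P\log P)^{-\beta/d}$ for standard activation functions are proved in \cite{MM}. Faster rates are attained in \cite{GSSV} and \cite{MP} by activation functions assembled from a dense sequence of functions, without control of the weights. For polynomially bounded weights, the published upper bounds that we know are of order $P^{-\beta/d}$ at best. Beknazaryan \cite{B} introduced the continuous activation function
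\begin{equation}\label{rho}
\rho(t)=\begin{cases}0,&t\leq0,\\ \lfloor t\rfloor+\{t\}^{\lfloor t\rfloor+1},&t\geq0,\end{cases}
\end{equation}
where $\{t\}$ is the fractional part of $t$. He showed that shallow $\rho$-networks represent all polynomials exactly and deduced the rate $P^{-\beta/d}$ for all $\beta$ and $d$, with an exponentially large bound on the weights.

In the construction of \cite{B} each neuron uses a single polynomial piece of $\rho$. Here we let a neuron pass through many pieces. Its breakpoints then form an arithmetic progression, and the choice of this progression carries about $\log P$ bits. We first prove that any integer vector of length $M$ with entries bounded by $Y\geq\log M$ is a linear combination of $O(M\log Y/\log M)$ indicators of progressions. We deduce that, with polynomially bounded weights, the least width of shallow $\rho$-networks that guarantees uniform error $\varepsilon$ lies between
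$$c\,\frac{\varepsilon^{-d/\beta}}{\log(1/\varepsilon)}\qquad\textrm{and}\qquad C\,\frac{\varepsilon^{-d/\beta}}{\log(1/\varepsilon)}\big(\log\log(1/\varepsilon)\big)^2.$$
The upper bound is our main result, while the lower bound is the classical entropy argument. A similar gain holds in one variable for the floor activation function. To pass from one variable to several we use two known tools: ridge decompositions based on spherical quadrature, in the spirit of \cite{Pet}, and random sparsification, in the spirit of \cite{Mak}.

We then turn to regression. With a second activation function, the rate $n^{-2\beta/(2\beta+1)}\log n$ is derived in \cite{B} for $d=1$. The multivariate bounds for shallow networks in \cite{LLS}, \cite{TD} and \cite{YZ} also exceed the minimax rate $n^{-2\beta/(2\beta+d)}$ of \cite{St} by powers of $\log n$. For least squares over shallow $\rho$-networks we reduce the excess to $(\log\log n)^{4\beta/(2\beta+d)}$, for all $\beta$ and $d$ and for any design distribution.

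\section{Arithmetic progressions}
All logarithms are natural unless a base is indicated. Let $I$ be a set of $M$ consecutive integers. By a \textit{progression} we mean a set $A=I\cap(a+D\mathbb{Z})$, where $a$ and $D$ are integers and $M^{3/4}\leq D\leq M$. Taking $D=M$ shows that singletons are progressions. For $z\in\mathbb{Z}^I$ let $\phi(z)$ be the least number of terms in a representation of $z$ as a sum of vectors $\pm\mathbf{1}_A$, where the sets $A$ are progressions and repetitions are allowed. Then
\begin{equation}\label{phi}
\phi(0)=0,\qquad|\phi(z)-\phi(z')|\leq\sum_{i\in I}|z_i-z_i'|,\qquad\phi(z+\mathbf{1}_A)\leq\phi(z)+1.
\end{equation}

We first estimate $\phi$ at a Poisson random vector. Adding a random progression to such a vector has almost the same effect on its distribution as slightly increasing its mean, but it increases $\phi$ by at most $1$. We make this precise with the Poisson identity that underlies the Chen--Stein method \cite{Ch} and a second moment estimate.

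\begin{lemma}\label{poisson}
Let $M$ exceed a sufficiently large absolute constant and let $1\leq\Lambda\leq M^{1/25}$. If the coordinates of $Z\in\mathbb{Z}^I$ are independent Poisson variables with mean $\Lambda$, then
$$\EX\phi(Z)\leq\big(161+160\log(1+\Lambda)\big)\frac{M}{\log M}.$$
\end{lemma}
\begin{proof}
Let now $Z$ have independent Poisson coordinates with mean $\lambda\in[1/\log M,\Lambda]$, and put $F(\lambda)=\EX\phi(Z)$ and $\xi_i=Z_i/\lambda-1$. The variables $\xi_i$ are independent, with mean $0$ and variance $1/\lambda$. Differentiating and shifting the Poisson probabilities gives, for every $A\subset I$,
\begin{equation}\label{identities}
F'(\lambda)=\EX\Big[\phi(Z)\sum_{i\in I}\xi_i\Big],\qquad\EX\phi(Z+\mathbf{1}_A)=\EX\Big[\phi(Z)\prod_{i\in A}(1+\xi_i)\Big].
\end{equation}
The differentiation is justified because $\phi$ grows at most linearly. Define
$$L=\frac{\log M}{20\log(1+1/\lambda)},\qquad Q=\lceil M/L\rceil.$$
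Since $1/(1+\lambda)\leq\log(1+1/\lambda)\leq\log(1+\log M)$, we have $4\leq L\leq M^{1/20}$ for large $M$.

Independently of $Z$, choose $D$ uniformly from $\{Q,\dots,2Q-1\}\subset[M^{3/4},M]$, and then choose a uniform residue modulo $D$. The resulting progression $A$ has at most $2L$ points. It contains each $i\in I$ with the same probability $p=\EX(1/D)\geq L/(4M)$. Averaging the second identity of \eqref{identities} over $A$ and using \eqref{phi}, we obtain
\begin{equation}\label{main}
1\geq pF'(\lambda)+\EX[\phi(Z)H],\qquad\textrm{where}\quad H=\EX_A\sum_{U\subset A,\ |U|\geq2}\ \prod_{i\in U}\xi_i.
\end{equation}

Let $A'$ be an independent copy of $A$. If $A'$ contains two given points $i<i'$, then its modulus divides $i'-i$ with quotient at most $M/Q\leq L$. This leaves at most $L$ moduli and one residue for each of them, so the probability of this event is at most $L/Q^2$. As $A$ contains at most $2L^2$ pairs,
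$$\mathbb{P}(|A\cap A'|\geq2)\leq2L^3/Q^2\leq2L^5/M^2\leq2M^{-7/4}.$$
The products $\prod_{i\in U}\xi_i$ are orthogonal for different sets $U$. Therefore $\EX H=0$ and
$$\EX H^2=\EX_{A,A'}\sum_{U\subset A\cap A',\ |U|\geq2}\lambda^{-|U|}\leq2M^{-7/4}(1+1/\lambda)^{2L}=2M^{-7/4+1/10}.$$
The Efron--Stein inequality (\cite{BLM}, Theorem 3.1) and \eqref{phi} give
$$\operatorname{Var}\phi(Z)\leq\sum_{i\in I}\operatorname{Var}Z_i\leq M^{1+1/25}.$$
By the Cauchy--Schwarz inequality, $|\EX[\phi(Z)H]|\leq1$ for large $M$. Hence \eqref{main} implies
$$F'(\lambda)\leq\frac2p\leq\frac{160M}{\log M}\log(1+1/\lambda).$$
It remains to integrate over $[1/\log M,\Lambda]$, using $F(1/\log M)\leq M/\log M$ and $\int_0^\Lambda\log(1+1/\lambda)\,d\lambda\leq1+\log(1+\Lambda)$.
\end{proof}

\begin{theorem}\label{ap}
Let $M\geq3$ and $Y\geq\log M$. Every $y\in\mathbb{Z}^I$ with $\max_i|y_i|\leq Y$ can be written as
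$$y=\sum_{j=1}^mu_j\mathbf{1}_{A_j},\qquad m\leq C\,\frac{M\log Y}{\log M},$$
where the $A_j$ are progressions, the $u_j$ are integers with $|u_j|\leq Y+M$, and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
If $M$ is bounded or $Y>M^{1/100}$, we use the $M$ singletons. Otherwise put $\Lambda=Y^4$. For a Poisson variable $\zeta$ with mean $\Lambda$, the total variation distance between $\zeta$ and $\zeta+1$ equals $\frac12\EX|\zeta/\Lambda-1|\leq1/(2Y^2)$. So the distance between $\zeta$ and $\zeta+y_i$ is at most $1/Y\leq1/\log M$.

Coupling independently in each coordinate, we obtain vectors $Z$ and $Z'$, each distributed as in Lemma \ref{poisson}, with $\mathbb{P}(Z'_i\neq Z_i+y_i)\leq1/\log M$. Write $y=Z'-Z+e$ and let
$$m=\phi(Z)+\phi(Z')+\#\{i:e_i\neq0\}.$$
By Lemma \ref{poisson}, $\EX m\leq CM\log Y/\log M$. Fix an outcome with $m\leq\EX m$. If $m>M$, we again use the $M$ singletons. If $m\leq M$, we take shortest representations of $Z$ and $Z'$ and one singleton for each nonzero $e_i$. In this case $|e_i|\leq Y+\phi(Z)+\phi(Z')\leq Y+M$.
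\end{proof}

For integers $Y\in[\log M,M]$ the order of $m$ is optimal, even with real coefficients. Indeed, there are at most $M^2$ progressions, and the span of $m$ vectors contains at most $(2Y+1)^m$ integer points of $[-Y,Y]^I$. Representing all such points thus requires $(M^2(2Y+1))^m\geq(2Y+1)^M$.

The link with networks is easiest to see for the floor function.

\begin{corollary}\label{floor}
Let $0<\beta\leq1$ and let $f:[0,1]\to[-1,1]$ satisfy $|f(x)-f(x')|\leq|x-x'|^\beta$. For every $M\geq3$ there is a shallow network $g$ with activation function $t\mapsto\lfloor t\rfloor$, width $O(M\log\log M/\log M)$ and weights and biases $O(M)$, such that $|f-g|\leq2M^{-\beta}$ on $[0,1]$.
\end{corollary}
\begin{proof}
Let $q_i=\lfloor M^\beta f(i/M)\rfloor$ and $g(x)=M^{-\beta}q_{\lfloor Mx\rfloor}$, so that $|f-g|\leq2M^{-\beta}$. Apply Theorem \ref{ap} with $I=\{1,\dots,M\}$ and $Y=\log M$ to the increments $y_i=q_i-q_{i-1}\in\{-1,0,1\}$. Writing $A_j=I\cap(a_j+D_j\mathbb{Z})$ with $-D_j<a_j\leq0$, we get
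\[
g(x)=M^{-\beta}\Big(q_0+\sum_{j=1}^mu_j\Big\lfloor\frac{Mx-a_j}{D_j}\Big\rfloor\Big).\qedhere
\]
\end{proof}

No such gain is possible in one variable if the activation function has finitely many polynomial pieces, as ReLU does. A network of width $P$ then changes sign $O(P)$ times, whatever its weights are. So for large $C$ its distance from $cP^{-\beta}\sin(CPx)$ is at least $cP^{-\beta}$.

\section{Periodic bump functions}
Denote by $\mathcal{N}_\rho(P,B)$ the set of functions
$$\mathbf{x}\mapsto\sum_{j=1}^mu_j\rho(\mathbf{w}_j\cdot\mathbf{x}+v_j),\qquad m\leq P,$$
where $\rho$ is given by \eqref{rho} and all weights and biases lie in $[-B,B]$. In this section the input is one-dimensional.

For a polynomial $q(z)=\sum_{k\geq1}q_kz^k$ with $q(1)=0$ put $[q](t)=\{t\}^{\lfloor t\rfloor}q(\{t\})$. If $t\geq0$, $l=\lfloor t\rfloor$ and $z=\{t\}$, then $\rho(t+k-1)=l+k-1+z^{l+k}$. Hence
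\begin{equation}\label{bracket}
[q](t)=\sum_{k\geq1}q_k\rho(t+k-1)-q'(1)\rho(1),\qquad t\geq0.
\end{equation}
Thus the width needed for $[q]$ is governed by the number of monomials of $q$, whatever its degree is.

\begin{lemma}\label{power}
Let $j\in\mathbb{N}$, $T\geq1$ and $0<\eta\leq1/(2T)$. There is $h\in\mathcal{N}_\rho(j+2,C\eta^{-j})$ with $|h(t)-t_+^j|\leq C\eta$ on $[-T,T]$, where $t_+=\max\{t,0\}$ and $C=C(j,T)$.
\end{lemma}
\begin{proof}
Take $q(z)=z^{j+1}(1-z)^j$ and $h(t)=\eta^{-j}[q](1-\eta t)$, and use \eqref{bracket}. For $t>0$ we have $h(t)=t^j(1-\eta t)^{j+1}$, and for $t\leq0$ we have $|h(t)|\leq\eta^2T^{j+2}$.
\end{proof}

For an integer $r\geq2$ define the bump function
$$\psi(y)=\binom{2r}{r}e^y(1-e^{y/r})^r\quad\textrm{for }y\leq0,\qquad\psi(y)=0\quad\textrm{for }y>0.$$
It belongs to $C^{r-1}(\mathbb{R})$. The substitution $u=e^{y/r}$ turns its Fourier transform into a beta integral, and we find
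$$\widehat\psi(\omega)=\int\psi(y)e^{-\mathrm{i}\omega y}dy=\prod_{\nu=0}^r\frac{\lambda_\nu}{\lambda_\nu-\mathrm{i}\omega},\qquad\lambda_\nu=1+\frac\nu r\in[1,2].$$
For $|\omega|\leq1$ and integers $m\neq0$ we have $|\lambda_\nu-\mathrm{i}\omega|\leq\sqrt5$ and $|\omega+2\pi m|\geq5|m|$. Consequently,
\begin{equation}\label{alias}
|\widehat\psi(\omega)|\geq2^{-(r+1)/2},\qquad|\widehat\psi(\omega+2\pi m)|\leq(2|m|)^{-r-1}|\widehat\psi(\omega)|.
\end{equation}
The product formula also shows that $\psi$ is a convolution of $r+1$ reflected exponential densities, each having total variation at most $4$. This fact and the binomial expansion of $\psi$ give, respectively,
\begin{equation}\label{decay}
\|\psi^{(m)}\|_{L^1(\mathbb{R})}\leq4^m,\qquad|\psi^{(m)}(y)|\leq2^m8^re^{-|y|},\qquad0\leq m<r.
\end{equation}

The next lemma shows that $O(r)$ neurons suffice to place a copy of $\psi$ at every point of a progression.

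\begin{lemma}\label{comb}
For every $\gamma>0$ there is $C=C(\gamma)$ with the following property. Let $M\geq C$ and $C\leq r\leq\log M$, and let $a$ and $D\in[M^{3/4},M]$ be integers. Then there is $h\in\mathcal{N}_\rho(Cr,M^C)$ such that
$$\Big|h(y)-\sum_{i\in a+D\mathbb{Z}}\psi(y-i)\Big|\leq M^{-\gamma},\qquad|y|\leq M.$$
\end{lemma}
\begin{proof}
All implied constants depend only on $\gamma$. Fix an integer $J$ with $3J/16\geq\gamma+4$, and assume that $r\geq J$ and that $M$ is large. We may take $a\in[-2M,-M]$. Put
$$t=(y-a)/D,\qquad l=\lfloor t\rfloor,\qquad z=\{t\},\qquad s=1-z.$$
Then $0\leq l\leq3M^{1/4}\leq D^{1/2}$. The sum in the statement equals $\sum_{m\geq1}\psi(D(z-m))$, which by \eqref{decay} differs by $O(M^3e^{-D})$ from
$$\psi(-Ds)=\sum_{\nu=0}^r\alpha_\nu e^{-\kappa_\nu s},\qquad\kappa_\nu=D\lambda_\nu,\quad\alpha_\nu=(-1)^\nu\binom{2r}{r}\binom r\nu.$$
Note that $\sum_\nu|\alpha_\nu|\leq8^r\leq M^3$. The function $\psi(-Ds)$ does not depend on $l$, whereas every function \eqref{bracket} contains the factor $z^l$. We will compensate for this factor by polynomials in $l$ and then produce those polynomials by differentiation.

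Let $k_\nu=\lfloor\kappa_\nu\rfloor\in[D,2D]$, and let $p_\nu(l,s)$ be the Taylor polynomial of degree $J-1$ at $s=0$ of
$$\Phi_\nu(l,s)=e^{-\kappa_\nu s}(1-s)^{-k_\nu-l}.$$
It is a polynomial of degree less than $J$ in each of $l$ and $s$, with coefficients bounded by $M^{O(1)}$. For complex $|s|\leq D^{-1/2}$ we have
$$|\log\Phi_\nu(l,s)|\leq(1+l)|s|+(k_\nu+l)|s|^2\leq5.$$
So the $j$-th Taylor coefficient of $\Phi_\nu$ is bounded by $e^5D^{j/2}$. It follows that
$$|e^{-\kappa_\nu s}-z^{k_\nu+l}p_\nu(l,s)|=O(D^{-J/4}),\qquad0\leq s\leq1.$$
Indeed, for $s\leq D^{-3/4}$ this is the bound on the Taylor remainder, and for larger $s$ both terms are $O(D^{J/2}\exp(-D^{1/4}))$. Define polynomials $q_j$ by
\begin{equation}\label{qj}
\sum_{\nu=0}^r\alpha_\nu z^{k_\nu}p_\nu(l,1-z)=\sum_{j=0}^{J-1}l^jq_j(z).
\end{equation}
By the choice of $J$,
\begin{equation}\label{approxq}
\psi(-Ds)=z^l\sum_{j=0}^{J-1}l^jq_j(z)+O(M^{-\gamma-1}).
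\end{equation}
The exponents occurring in the $q_j$ belong to one set of at most $J(r+1)$ integers from $[D,2D+J]$. For every fixed real $l$, the left side of \eqref{qj} equals $z^{-l}\psi(-Ds)+O(s^J)$ as $s\downarrow0$, and $\psi(-Ds)$ vanishes there to order $r\geq J$. Hence every $q_j$ is divisible by $(1-z)^J$.

Expanding $(X-k)^j$ in the basis $(X+1)\cdots(X+m)$, $0\leq m\leq j$, gives coefficients $b_{jm}(k)$ that are polynomials in $k$ of degree at most $j-m$. With $X=l+k$ this yields
$$l^jz^{l+k}=\sum_{m=0}^jb_{jm}(k)\frac{d^m}{dz^m}z^{l+k+m}.$$
Therefore
\begin{equation}\label{deriv}
z^l\sum_{j=0}^{J-1}l^jq_j(z)=\sum_{m=0}^{J-1}\frac{d^m}{dz^m}\big(z^lQ_m(z)\big),\qquad Q_m=z^m\sum_{j=m}^{J-1}b_{jm}\Big(z\frac{d}{dz}\Big)q_j.
\end{equation}
Each $Q_m$ has at most $J(r+1)$ monomials, degree $O(M)$ and coefficients bounded by $M^{O(1)}$. It vanishes to order at least $m+1$ at $0$, and also at $1$ because $J-(j-m)\geq m+1$. Thus $[Q_m]$ is $m$ times continuously differentiable on $[0,M]$, and its $m$-th derivative is Lipschitz with constant $M^{O(1)}$.

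The right side of \eqref{deriv} equals $\sum_m[Q_m]^{(m)}(t)$. Replace each derivative by the $m$-th forward difference quotient with step $M^{-C'}$. For a sufficiently large $C'=C'(\gamma)$ this changes the sum by at most $M^{-\gamma-1}$. By \eqref{bracket}, the result is a $\rho$-network in $y$ of width at most $J^3(r+1)+1$, with weights and biases bounded by $M^{O(1)}$. Together with \eqref{approxq} this proves the lemma.
\end{proof}

\section{Multivariate smooth functions}
For $\beta,K>0$ let $\beta_0$ be the largest integer smaller than $\beta$, and let $\mathcal{C}_d^\beta(K)$ consist of the functions $f:[0,1]^d\to\mathbb{R}$ with
$$\sum_{|\boldsymbol\alpha|\leq\beta_0}\|\partial^{\boldsymbol\alpha}f\|_\infty+\sum_{|\boldsymbol\alpha|=\beta_0}\sup_{\mathbf{x}\neq\mathbf{x}'}\frac{|\partial^{\boldsymbol\alpha}f(\mathbf{x})-\partial^{\boldsymbol\alpha}f(\mathbf{x}')|}{|\mathbf{x}-\mathbf{x}'|^{\beta-\beta_0}}\leq K.$$
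From now on networks are considered on $[0,1]^d$, and $\|\cdot\|_\infty$ is the uniform norm on this cube. We put $R=d+1$. Unless stated otherwise, constants depend only on $\beta$ and $d$ and may change from line to line. We begin by reducing the problem to univariate functions.

\begin{lemma}\label{ridge}
Let $f\in\mathcal{C}_d^\beta(1)$ and $N\in\mathbb{N}$. There are unit vectors $\theta_1,\dots,\theta_S$, with $S\leq CN^{d-1}$, and functions $g_j:\mathbb{R}\to\mathbb{R}$ such that
$$\Big\|f(\mathbf{x})-\sum_{j=1}^Sg_j(\theta_j\cdot\mathbf{x})\Big\|_\infty\leq CN^{-\beta}.$$
The transforms $\widehat g_j$ are continuous, smooth away from $0$ and supported in $[-N,N]$, and
\begin{equation}\label{tail}
\sum_{j=1}^S\int_{|\omega|\geq T}|\widehat g_j(\omega)|^2d\omega\leq C(1+T)^{-2\beta},\qquad T\geq0.
\end{equation}
\end{lemma}
\begin{proof}
Extend $f$ to a function on $\mathbb{R}^d$ with $C^\beta$-norm at most $C$, supported in the ball of radius $R$ about the origin. Fix a smooth even function $\chi:\mathbb{R}\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define $f_T$ by $\widehat f_T(\xi)=\chi(|\xi|/T)\widehat f(\xi)$. The corresponding convolution kernel has integral $1$ and vanishing moments of all positive orders. So Taylor's formula bounds $f-f_T$ by $CT^{-\beta}$, both uniformly and in $L^2(\mathbb{R}^d)$. In particular,
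\begin{equation}\label{ftail}
\int_{|\xi|\geq T}|\widehat f(\xi)|^2d\xi\leq C(1+T)^{-2\beta}.
\end{equation}

Let $\mu$ be the uniform probability measure on the unit sphere. Polynomials of degree less than $m=12RN$ form a space of dimension $O(N^{d-1})$ on the sphere. By Carath\'eodory's theorem, their $\mu$-integrals are given exactly by a quadrature with positive weights and $O(N^{d-1})$ nodes. Splitting heavy nodes into several copies, we obtain nodes $\theta_1,\dots,\theta_S$, $S\leq CN^{d-1}$, with weights $\mu_j\leq N^{1-d}$. For $|\mathbf{v}|\leq2RN$, Taylor's formula gives
\begin{equation}\label{quad}
\Big|\sum_j\mu_je^{\mathrm{i}\theta_j\cdot\mathbf{v}}-\int e^{\mathrm{i}\theta\cdot\mathbf{v}}d\mu(\theta)\Big|\leq\frac{2(2RN)^m}{m!}\leq2^{-N}.
\end{equation}
For $|\omega|\leq N$ and $\mathbf{x}\in[0,1]^d$, both $\widehat f(\omega\theta)e^{\mathrm{i}\omega\theta\cdot\mathbf{x}}$ and $|\widehat f(\omega\theta)|^2$ are integrals of such exponentials against measures of total variation at most $C$. So the quadrature integrates these functions of $\theta$ with error at most $C2^{-N}$.

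Fourier inversion in polar coordinates reads
$$f_N(\mathbf{x})=\int G_\theta(\theta\cdot\mathbf{x})\,d\mu(\theta),\qquad G_\theta(t)=c_d\int_{\mathbb{R}}\chi(\omega/N)\widehat f(\omega\theta)e^{\mathrm{i}\omega t}|\omega|^{d-1}d\omega,$$
with a constant $c_d>0$. Put $g_j=\mu_jG_{\theta_j}$. Then $\sum_jg_j(\theta_j\cdot\mathbf{x})$ differs from $f_N(\mathbf{x})$ by at most $CN^d2^{-N}$, which proves the first assertion. Since $\mu_j|\omega|^{d-1}\leq1$ for $|\omega|\leq N$, we also have
$$\sum_j|\widehat g_j(\omega)|^2\leq C|\omega|^{d-1}\Big(\int|\widehat f(\omega\theta)|^2d\mu(\theta)+2^{-N}\Big).$$
Integrating over $T\leq|\omega|\leq N$ and using \eqref{ftail}, we obtain \eqref{tail}.
\end{proof}

The high frequencies of the functions $g_j$ will be approximated by bumps placed along progressions. The following lemma deals with what remains. Its random construction makes the errors from the $S$ directions accumulate as $\sqrt S$ rather than as $S$.

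\begin{lemma}\label{rest}
Fix $k\in\mathbb{N}$ and $\gamma\geq1$. Let $N\geq3$, $S\leq N^\gamma$, $N^{-\gamma}\leq\delta\leq1$ and $T\geq1$. Suppose that $e_1,\dots,e_S\in C^{k+1}[-R,R]$ satisfy $|e_j|,|e_j'|\leq N^\gamma$ and
$$\sum_{j=1}^S\int_{-R}^R|e_j^{(k+1)}(t)|\,dt\leq S\delta T^{k+1}.$$
Then for any unit vectors $\theta_1,\dots,\theta_S$ there is $g\in\mathcal{N}_\rho(CST,N^C)$ with
$$\Big\|g(\mathbf{x})-\sum_{j=1}^Se_j(\theta_j\cdot\mathbf{x})\Big\|_\infty\leq C\delta\sqrt S\log N,$$
where $C=C(d,k,\gamma)$.
\end{lemma}
\begin{proof}
In this proof constants depend on $d$, $k$ and $\gamma$. Divide $[-R,R]$ into $2^m$ equal intervals. On each of them let $\Pi_me_j$ be the polynomial of degree at most $k$ that interpolates $e_j$ at $k+1$ equally spaced points, including the endpoints. On such an interval $J$, Taylor's formula gives
$$|e_j-\Pi_me_j|\leq C\min\Big\{2^{-m}N^\gamma,\ 2^{-mk}\int_J|e_j^{(k+1)}|\Big\}.$$
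Choose $m_*=O(\log N)$ with $\sum_j\sup|e_j-\Pi_{m_*}e_j|\leq\delta$. The function $\Pi_{m_*}e_j-\Pi_0e_j$ is the sum of the pieces
$$u=(\Pi_{m+1}e_j-\Pi_me_j)\mathbf{1}_J,$$
where $m<m_*$ and $J$ runs over the intervals of level $m$. Each piece is continuous, is polynomial on both halves of $J$, and satisfies $\sup|u|\leq C2^{-mk}\int_J|e_j^{(k+1)}|$.

Independently for each nonzero piece, replace $u$ by $u/p_u$ with probability $p_u=\min\{1,\sup|u|/\delta\}$, and by $0$ otherwise. The expected number of retained pieces is at most
$$\sum_{m\geq0}\min\{S2^m,\ CS2^{-mk}T^{k+1}\}\leq CST.$$
Let $X(\mathbf{x})$ be the resulting change in $\sum_j\Pi_{m_*}e_j(\theta_j\cdot\mathbf{x})$. For fixed $\mathbf{x}$ it is a sum of at most $Sm_*$ independent centered variables, each bounded by $\delta$. By Hoeffding's inequality,
$$\mathbb{P}\big(|X(\mathbf{x})|>s\delta\sqrt{Sm_*}\big)\leq2e^{-s^2/2}.$$
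There are at most $S2^{m_*}$ pieces, and the change in each of them has Lipschitz constant at most $C2^{m_*}\delta$. So $X$ always has Lipschitz constant at most $N^{O(1)}$. A union bound over a grid of $N^{O(1)}$ points shows that $\|X\|_\infty\leq C\delta\sqrt S\log N$ with probability at least $3/4$. By Markov's inequality, there is an outcome for which this bound holds and at most $CST$ pieces are retained.

Each retained function $u/p_u$, as well as each $\Pi_0e_j$, is a linear combination of a constant and at most $3k$ functions $(t-b)_+^i$ with $1\leq i\leq k$ and $|b|\leq R$. The coefficients are bounded by $C2^{km_*}N^\gamma=N^{O(1)}$. Apply Lemma \ref{power} to each truncated power, with $\eta=N^{-C'}$ and $C'$ sufficiently large. This adds at most $\delta$ to the error and gives the required network.
\end{proof}

\begin{theorem}\label{upper}
For all $\beta>0$ and $d\in\mathbb{N}$ there is $b=b(\beta,d)\geq1$ with the following property. For any $f\in\mathcal{C}_d^\beta(K)$ and any $P\geq16$ there is a network $g\in\mathcal{N}_\rho(P,P^b)$ with
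$$\|f-g\|_\infty\leq C\Big(\frac{(\log\log P)^2}{P\log P}\Big)^{\beta/d},$$
where $C=C(\beta,d,K)$.
\end{theorem}
\begin{proof}
It suffices to construct, for $K=1$ and all large $N\in\mathbb{N}$, a network with error $O(N^{-\beta})$, weights and biases bounded by $N^{O(1)}$, and width
\begin{equation}\label{width}
O\big(N^d(\log\log N)^2/\log N\big).
\end{equation}
Indeed, for large $P$ we then take $N=\lfloor c(P\log P/(\log\log P)^2)^{1/d}\rfloor$ with a small $c>0$, approximate $f/K$ and multiply the output weights by $K$. For bounded $P$ we take $g=0$.

Let $S$, $\theta_j$, $g_j$ and $\chi$ be as in Lemma \ref{ridge} and its proof. Set
$$k=\lceil\beta\rceil,\quad L=(\log N)^{k+2},\quad r=\lceil(\beta+1)\log_2L\rceil,\quad Y=4^r,\quad\tau=\frac{N^{-\beta}}{L\sqrt S},$$
and let $\psi$ be the bump function with this value of $r$. Both $r$ and $\log Y$ are of order $\log\log N$, and we may assume that $r\geq k+2$.

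Define the high frequency part $v_j$ of $g_j$ by $\widehat v_j(\omega)=(1-\chi(L\omega/N))\widehat g_j(\omega)$. It is a real Schwartz function. From \eqref{tail} we get, with norms taken in $L^2(\mathbb{R})$,
\begin{equation}\label{split}
\sum_j\|v_j\|_2^2\leq C(L/N)^{2\beta},\qquad\sum_j\|(g_j-v_j)^{(k+1)}\|_2^2\leq C(N/L)^{2(k+1-\beta)}.
\end{equation}
The second bound follows by summing over the dyadic frequency intervals below $N/L$.

Let $c_j$ be the real Schwartz function with $\widehat c_j(\omega)=\widehat v_j(\omega)/\widehat\psi(\omega/N)$, and put
$$c_{ji}=c_j(i/N),\qquad w_j(t)=\sum_{i\in\mathbb{Z}}c_{ji}\psi(Nt-i).$$
By the Poisson summation formula, $\widehat w_j(\omega)=\widehat\psi(\omega/N)\sum_{m\in\mathbb{Z}}\widehat c_j(\omega-2\pi Nm)$. The terms of this sum have disjoint supports, and the term with $m=0$ is $\widehat v_j$. Hence \eqref{alias} and Parseval's identity give
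\begin{equation}\label{w}
\begin{split}
\|(w_j-v_j)^{(k+1)}\|_2^2&\leq\sum_{m\neq0}\frac{(8|m|N)^{2k+2}}{(2|m|)^{2r+2}}\|v_j\|_2^2\leq C4^{-r}N^{2k+2}\|v_j\|_2^2,\\
\sum_{i\in\mathbb{Z}}c_{ji}^2&=N\|c_j\|_2^2\leq2^{r+1}N\|v_j\|_2^2.
\end{split}
\end{equation}
In particular, $|c_{ji}|\leq N$ for large $N$.

Let $I=\mathbb{Z}\cap[-2RN,2RN]$ and $M=|I|$. Call $c_{ji}$ \textit{large} if $|c_{ji}|>Y\tau$. By \eqref{split}, \eqref{w} and the inequality $L^{\beta+1}\leq2^r$, the total number of large coefficients is at most
\begin{equation}\label{large}
\frac{C2^rN(L/N)^{2\beta}}{(Y\tau)^2}=\frac{CSNL^{2\beta+2}}{8^r}\leq\frac{CSN}{2^r}\leq\frac{CN^d}{\log N}.
\end{equation}
For $i\in I$ let $\tilde c_{ji}=c_{ji}$ if $c_{ji}$ is large, and otherwise let $\tilde c_{ji}$ be a nearest point of $\tau\mathbb{Z}$ to $c_{ji}$. On $[-R,R]$ we now decompose
$$g_j=h_j+e_j,\qquad h_j(t)=\sum_{i\in I}\tilde c_{ji}\psi(Nt-i).$$

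We first approximate $\sum_jh_j(\theta_j\cdot\mathbf{x})$. With its large coordinates replaced by zeros, $(\tilde c_{ji}/\tau)_{i\in I}$ is an integer vector with entries bounded by $Y$, and $Y\geq\log M$. Apply Theorem \ref{ap} to it, and add a singleton for each large coordinate. In view of \eqref{large}, this expresses the functions $h_1,\dots,h_S$ through a total of
$$O\Big(\frac{SM\log Y}{\log M}+\frac{N^d}{\log N}\Big)=O\Big(\frac{N^d\log\log N}{\log N}\Big)$$
terms $u\sum_{i\in A}\psi(Nt-i)$, where $A$ is a progression and $|u|\leq CN$. By \eqref{decay}, extending $A$ to its full residue class changes such a term by at most $N^{O(1)}e^{-N}$ on $[-R,R]$. Apply Lemma \ref{comb} to every term, with $\gamma=\beta+d+1$ and $y=N\theta_j\cdot\mathbf{x}$. Each term requires $O(r)=O(\log\log N)$ neurons. We obtain a network of width \eqref{width}, with weights and biases bounded by $N^{O(1)}$, that approximates $\sum_jh_j(\theta_j\cdot\mathbf{x})$ with error $O(N^{-\beta})$.

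It remains to approximate $\sum_je_j(\theta_j\cdot\mathbf{x})$. We have
$$e_j(t)=(g_j-v_j)(t)+(v_j-w_j)(t)+\sum_{i\in I}(c_{ji}-\tilde c_{ji})\psi(Nt-i)+\sum_{i\notin I}c_{ji}\psi(Nt-i).$$
For the first two terms we use the Cauchy--Schwarz inequality, \eqref{split}, \eqref{w} and $k+1-\beta\geq1$. For the last two we use \eqref{decay}. This gives
\begin{align*}
\sum_j\int_{-R}^R|e_j^{(k+1)}|&\leq C\sqrt SN^{k+1-\beta}\big(L^{-1}+2^{-r}L^\beta\big)+CS\tau N^{k+1}+N^{O(1)}e^{-N}\\
&\leq CS\tau N^{k+1}=CS\delta\Big(\frac{N}{\log N}\Big)^{k+1},\qquad\textrm{where}\quad\delta=\frac{N^{-\beta}}{\sqrt S\log N}.
\end{align*}
The functions $g_j$ and $h_j$ and their first derivatives are bounded by $N^{O(1)}$, by \eqref{tail} with $T=0$ and by \eqref{decay}. So Lemma \ref{rest} applies with $T=CN/\log N$. It provides a network of width $O(N^d/\log N)$, with weights and biases bounded by $N^{O(1)}$ and with error $O(N^{-\beta})$. By Lemma \ref{ridge}, the sum of the two networks has the required properties.
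\end{proof}

To see how much room for improvement is left, we estimate the entropy of the network class by discretizing the weights, as is done in \cite{B} for a different activation function. Let $\mathcal{H}(\delta,\mathcal{F})$ be the logarithm of the least number of $\|\cdot\|_\infty$-balls of radius $\delta$ that cover $\mathcal{F}$.

\begin{lemma}\label{entropy}
For $P\in\mathbb{N}$, $B\geq2$ and $\delta\in(0,1]$ we have $\mathcal{H}(\delta,\mathcal{N}_\rho(P,B))\leq CP\log(PB/\delta)$, where $C=C(d)$.
\end{lemma}
\begin{proof}
All arguments of $\rho$ lie in $[-T,T]$ with $T=(d+1)B$. On this interval $\rho$ is bounded by $T$ and is Lipschitz with constant $T+1$. So moving every parameter by at most $\eta$ within $[-B,B]$ changes a network by at most
$$P\eta\big(T+B(T+1)(d+1)\big)\leq3PT^2\eta.$$
Restricting the parameters to a grid of mesh $\eta=\delta/(3PT^2)$ gives a cover with at most $(7PT^3/\delta)^{(d+2)P}$ elements.
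\end{proof}

\begin{corollary}\label{two}
Let $b$ be as in Theorem \ref{upper} and fix $b'\geq b$. For all $P\geq16$,
$$c\Big(\frac{1}{P\log P}\Big)^{\beta/d}\leq\sup_{f\in\mathcal{C}_d^\beta(K)}\ \inf_{g\in\mathcal{N}_\rho(P,P^{b'})}\|f-g\|_\infty\leq C\Big(\frac{(\log\log P)^2}{P\log P}\Big)^{\beta/d},$$
where $c,C>0$ depend only on $\beta,d,K$ and $b'$.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{upper}. Suppose that the supremum is smaller than $\varepsilon=c(P\log P)^{-\beta/d}$, where $c<1$. Then Lemma \ref{entropy} gives
$$\mathcal{H}(2\varepsilon,\mathcal{C}_d^\beta(K))\leq\mathcal{H}(\varepsilon,\mathcal{N}_\rho(P,P^{b'}))\leq C_1(1+\log(1/c))P\log P.$$
On the other hand, by the theorem of Kolmogorov and Tikhomirov \cite{KT}, for small $\varepsilon$ the left side is at least $c_1\varepsilon^{-d/\beta}=c_1c^{-d/\beta}P\log P$. The positive constants $c_1$ and $C_1$ do not depend on $c$ or $P$, so a sufficiently small $c$ leads to a contradiction.
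\end{proof}

Finally, consider $n$ independent observations $(\mathbf{X}_i,Y_i)$ with $Y_i=f_0(\mathbf{X}_i)+\epsilon_i$ and $f_0\in\mathcal{C}_d^\beta(K)$. The $\mathbf{X}_i$ have a common arbitrary distribution on $[0,1]^d$, and the errors $\epsilon_i$ are standard normal and independent of the design. Let $\mathbf{X}$ be an independent copy of $\mathbf{X}_1$. The logarithm gained in Theorem \ref{upper} offsets the logarithm in the entropy bound, which leads to the following rate.

\begin{theorem}\label{regression}
For $n\geq16$ put
$$\varepsilon_n=\Big(\frac{(\log\log n)^2}{n}\Big)^{\frac{2\beta}{2\beta+d}},\qquad P_n=\Big\lceil\frac{n\varepsilon_n}{\log n}\Big\rceil,\qquad\mathcal{F}_n=\{g\in\mathcal{N}_\rho(P_n,P_n^b):\|g\|_\infty\leq2K\},$$
with $b$ from Theorem \ref{upper}. Any estimator $\hat f_n$ that minimizes $\sum_{i=1}^n(Y_i-g(\mathbf{X}_i))^2$ over $g\in\mathcal{F}_n$ satisfies
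$$\EX\big[(\hat f_n(\mathbf{X})-f_0(\mathbf{X}))^2\big]\leq C\varepsilon_n,$$
where $C=C(\beta,d,K)$.
\end{theorem}
\begin{proof}
The risk never exceeds $9K^2$, so we may assume that $n$ is large. We use the oracle inequality of \cite{SH}, Lemma 4. It implies that if $f_0$ and all members of $\mathcal{F}_n$ are bounded by $F\geq1$, then for every $\delta\in(0,1]$
$$\EX\big[(\hat f_n(\mathbf{X})-f_0(\mathbf{X}))^2\big]\leq C_0\Big(\inf_{g\in\mathcal{F}_n}\|g-f_0\|_\infty^2+F^2\,\frac{1+\mathcal{H}(\delta,\mathcal{F}_n)}{n}+\delta F\Big),$$
with an absolute constant $C_0$. Take $F=\max\{1,2K\}$ and $\delta=1/n$. For large $n$ the network provided by Theorem \ref{upper} belongs to $\mathcal{F}_n$. Since $\log P_n$ is of order $\log n$, the first term is at most
$$C\Big(\frac{(\log\log n)^2}{n\varepsilon_n}\Big)^{2\beta/d}=C\varepsilon_n.$$
By Lemma \ref{entropy}, the other two terms are at most $CP_n(\log n)/n\leq C\varepsilon_n$.
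\end{proof}

The two iterated logarithms in Theorem \ref{upper} have different origins. One comes from Theorem \ref{ap}, where the Poisson vectors must fluctuate enough to hide the prescribed vector. The other is the order $r$ of the bump function, and it is absent from Corollary \ref{floor}. We do not know whether they can be removed. Nor do we know whether much larger weights allow shallow $\rho$-networks to approximate faster, since the lower bound of Corollary \ref{two} relies on the weights being polynomially bounded.

\end{document}
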